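# Risk-averse Total-reward MDPs: Which Risk Measures Admit Stationary Policies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Most static risk objectives in MDPs can be optimized only by policies that remember the past. Su, Grand-Clément, and Petrik identified two exceptions: in transient MDPs, stationary policies maximize the Entropic Risk Measure (ERM) and the Entropic Value at Risk (EVaR) of the total reward. We determine all the exceptions. A risk-averse, law-invariant monetary risk measure has a stationary deterministic optimal policy in every transient MDP *if and only if* it is a supremum of penalized ERMs. For this whole class, we replace transience by a weaker condition that permits non-terminating policies and rewards of both signs. We also prove that EVaR is the *only* coherent law-invariant risk measure for which Markov policies suffice, even when they may randomize.

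## 1 Introduction

A Markov decision process (MDP) with a risk-averse objective is much easier to use when it has a stationary optimal policy. This property is rare. Under Conditional Value at Risk (CVaR), for example, the best action can depend on the reward already collected (Bäuerle and Ott, 2011).

We study the undiscounted *total reward criterion* (TRC). Su, Grand-Clément, and Petrik (2024) proved that ERM and EVaR have stationary deterministic optimal policies under this criterion. They assume a transient MDP, an initial distribution with full support and, for ERM, finite optimal values. Later work on Q-learning keeps transience and the same two risk measures (Su et al., 2025). This leaves open which other risk measures have the property, and whether every policy really needs to terminate.

Our main contribution is an exact characterization (Theorem 4.3). Among risk-averse, law-invariant monetary risk measures, stationary deterministic policies are optimal in all transient MDPs precisely for the *entropic envelopes*

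$$
\psi[\tilde x]=\sup_{0\le\beta<\infty}\bigl\{\operatorname{ERM}_\beta[\tilde x]-c(\beta)\bigr\}. \tag{1}
$$

The positive direction (Theorem 3.1) needs neither full support nor finite values, and it holds well beyond transient MDPs. It therefore strengthens the existence theorems of Su et al. (2024) for ERM and EVaR themselves. The negative direction shows that the class (1) cannot be enlarged.

For coherent risk measures, we prove more. Every such measure outside the EVaR family requires history dependence, already in an MDP with a single binary decision (Theorem 4.4). Table 1 summarizes the results.

| Risk measure | Su et al. (2024) | This paper |
|---|---|---|
| ERM and EVaR$_\alpha$, $0<\alpha<1$ | S in transient MDPs | **S** under Assumption 2.1 |
| Every entropic envelope | – | **S** under Assumption 2.1 |
| Every other risk-averse measure | – | **S fails** in a transient MDP |
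| Coherent, not EVaR$_\alpha$ for any $\alpha\in[0,1]$ | H noted for CVaR | **H** for all of them |

*Table 1: Optimal TRC policies. "S" means that a stationary deterministic policy is optimal. "H" means that some MDP requires history dependence.*

The closest earlier characterization is due to Marthe et al. (2023). They show that the Wasserstein-continuous objectives optimized by distributional backward induction are ERMs, up to a monotone transformation. Their result concerns a particular recursion, which EVaR does not satisfy even though it has optimal Markov policies. We ask only that a simple optimal policy exist, and we assume no continuity in the probabilities.

Other characterizations address different properties: time consistency (Kupper and Schachermayer, 2009), additivity over independent sums (Mu et al., 2024), dynamic programming with an augmented state (Ávila Pires et al., 2025), and uniformly optimal policies when the risk concerns an unknown transition kernel (Benyamine et al., 2026). To our knowledge, the characterizations below are new.

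**Notation.** Random variables carry a tilde. The set $\mathcal P$ consists of the finitely supported laws on $\mathbb R$. For $P\in\mathcal P$, the extreme points of its support are $\min P$ and $\max P$, and $P^{+h}$ is its translate by $h$. The point mass at $x$ is $\delta_x$. We write $P\preceq Q$ when $P[x,\infty)\le Q[x,\infty)$ for all $x$.

## 2 Background on risk-averse MDPs

**Markov decision processes.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $p(s,a,s')$, real rewards $r(s,a,s')$, and an arbitrary initial distribution $\mu$. The history-dependent randomized, Markov randomized, Markov deterministic, and stationary deterministic policies form the sets $\Pi_{\rm HR}$, $\Pi_{\rm MR}$, $\Pi_{\rm MD}$, and $\Pi_{\rm SD}$. The return up to time $t$ is

$$
\tilde G_t=\sum_{k=0}^{t-1}r(\tilde s_k,\tilde a_k,\tilde s_{k+1}).
$$

An MDP is *transient* if every policy in $\Pi_{\rm SD}$, from every state, almost surely reaches an absorbing sink $e$ with zero reward. We use a weaker condition.

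**Assumption 2.1.** Every recurrent class of every policy in $\Pi_{\rm SD}$ either has negative long-run average reward or has zero reward on all its transitions.

Transient MDPs satisfy the assumption because $\{e\}$ is their only recurrent class. So do all MDPs with nonpositive rewards, all MDPs with nonnegative rewards and finite expected returns from every state, and the stochastic shortest path model of Bertsekas and Tsitsiklis (1991). The assumption also allows rewards of both signs, free waiting, and costly cycles within one model.

**Monetary risk measures.** Throughout, a *risk measure* is a map $\psi\colon\mathcal P\to\mathbb R$ such that

$$
P\preceq Q\ \Rightarrow\ \psi[P]\le\psi[Q],\qquad \psi[P^{+h}]=\psi[P]+h,\qquad \psi[\delta_0]=0 .
$$

We apply $\psi$ to a random variable through its law, so law invariance is built in. The axioms give $\min P\le\psi[P]\le\max P$. The measure is *risk-averse* if $\psi\le\mathbb E$. It is *coherent* if $\psi[\lambda\tilde x]=\lambda\psi[\tilde x]$ for $\lambda>0$ and $\psi[\tilde x+\tilde y]\ge\psi[\tilde x]+\psi[\tilde y]$.

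For real $\beta\neq0$, let

$$
\operatorname{ERM}_\beta[\tilde x]=-\beta^{-1}\log\mathbb E\,e^{-\beta\tilde x}.
$$

At $\beta=-\infty,0,\infty$, ERM is the maximum, the mean, and the minimum, respectively. For $P\in\mathcal P$, the map $\beta\mapsto\operatorname{ERM}_\beta[P]$ is continuous and nonincreasing on the compact interval $[-\infty,\infty]$. Each ERM has the tower property $\operatorname{ERM}_\beta[\tilde x]=\operatorname{ERM}_\beta[\operatorname{ERM}_\beta[\tilde x\mid\tilde y]]$.

EVaR is the coherent risk measure (Ahmadi-Javid, 2012)

$$
\operatorname{EVaR}_\alpha[\tilde x]=\sup_{\beta>0}\bigl\{\operatorname{ERM}_\beta[\tilde x]+\beta^{-1}\log\alpha\bigr\},\qquad\alpha\in(0,1],
$$

with $\operatorname{EVaR}_0=\min$. Note that $\operatorname{EVaR}_1=\mathbb E$.

An *entropic envelope* is a risk measure of the form (1), where $c\colon[0,\infty)\to[0,\infty]$ satisfies $\inf c=0$. We take $c$ to be lower semicontinuous, since passing to its lower semicontinuous hull does not change (1). Examples include $\operatorname{ERM}_\beta$ for $0\le\beta<\infty$ and $\operatorname{EVaR}_\alpha$ for $\alpha>0$.

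**Risk-averse MDPs.** As in Su et al. (2024), the TRC objective is

$$
\sup_{\pi\in\Pi_{\rm HR}}\ \liminf_{t\to\infty}\ \psi^{\pi,\mu}[\tilde G_t]. \tag{2}
$$

An optimal policy may depend on $\mu$. For ERM alone, stationary policies have also been studied under sign restrictions on the rewards (Cavazos-Cadena and Montes-de-Oca, 2000; Patek, 2001; Baier et al., 2023). The last of these treats games and infinite positive returns, which we do not cover.

## 3 Solving the Envelope Total Reward Criterion

This section proves the positive half of the characterization. Define

$$
g_t(\pi,\beta)=\operatorname{ERM}^{\pi,\mu}_\beta[\tilde G_t],\qquad g^\star(\beta)=\sup_{\pi\in\Pi_{\rm HR}}\liminf_{t\to\infty}g_t(\pi,\beta).
$$

**Theorem 3.1.** *Let $\psi$ be an entropic envelope and let Assumption 2.1 hold. There is $\pi^\star\in\Pi_{\rm SD}$ for which the limit below exists in $[-\infty,\infty)$ and*

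$$
\lim_{t\to\infty}\psi^{\pi^\star,\mu}[\tilde G_t]
=\sup_{\pi\in\Pi_{\rm HR}}\limsup_{t\to\infty}\psi^{\pi,\mu}[\tilde G_t]
=\sup_{0\le\beta<\infty}\{g^\star(\beta)-c(\beta)\}.
$$

*In particular, $\pi^\star$ is optimal in (2).*

### 3.1 Reduction to ERM

We build on the decreasing value iteration of Su et al. (2024) and on the exchange of the suprema over $\pi$ and $\beta$ from Hau et al. (2023). Without transience, a policy may wait for free for arbitrarily long. We handle this with end components (de Alfaro, 1997).

A nonempty set of state–action pairs is an *idle component* if its positive-probability transitions have zero reward, stay among its states, and make those states strongly connected. Two idle components that share a state have an idle union, so the maximal ones have disjoint state sets.

A pair or a state is *idle* if it occurs in an idle component. All other pairs are *active*. The *class* $[s]$ is the state set of the maximal idle component containing $s$, or $\{s\}$ if $s$ is not idle.

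For $\beta\in[0,\infty)$ and $v\in[-\infty,\infty)^{\mathcal S}$, let

$$
q_\beta(s,a,v)=\operatorname{ERM}_\beta\bigl[r(s,a,\tilde s')+v(\tilde s')\bigr],\qquad \tilde s'\sim p(s,a,\cdot).
$$

This equals $-\infty$ when a possible successor has value $-\infty$. Our Bellman operator is

$$
(T_\beta v)(s)=\max\Bigl(\{q_\beta(s',a,v): s'\in[s],\ (s',a)\text{ active}\}\cup\{0: s\text{ is idle}\}\Bigr). \tag{3}
$$

The option $0$ represents remaining in the class forever.

Appendix A.1 constructs a vector $v^0\ge0$ such that $v^n_\beta=T_\beta^nv^0$ decreases to a fixed point $v_\beta$ for every $\beta$. Put

$$
f_n(\beta)=\operatorname{ERM}^\mu_\beta[v^n_\beta(\tilde s_0)],\qquad f(\beta)=\lim_{n\to\infty}f_n(\beta)=\operatorname{ERM}^\mu_\beta[v_\beta(\tilde s_0)].
$$

The following two lemmas hold under Assumption 2.1.

**Lemma 3.2.** *For all $\pi\in\Pi_{\rm HR}$ and $\beta\in[0,\infty)$, we have $\limsup_t g_t(\pi,\beta)\le f(\beta)$.*

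**Lemma 3.3.** *For each $\beta\in[0,\infty)$, there is $d_\beta\in\Pi_{\rm SD}$, independent of $\mu$, with $\lim_t g_t(d_\beta,\beta)=f(\beta)$.*

Thus $g^\star=f$. The remaining difficulty in Theorem 3.1 is that the best $\beta$ in (1) changes with the horizon. We control it using the upper semicontinuity of $f$, which is a decreasing limit of continuous functions. Appendix A gives the proofs.

### 3.2 Algorithms

Theorem 3.1 reduces every envelope to a one-dimensional search over ERM problems. For EVaR, the following grid suffices.

**Proposition 3.4.** *Let Assumption 2.1 hold, and let $\alpha\in(0,1)$, $L=\log(1/\alpha)$, and $\delta>0$. Fix any $\beta_0>0$ with $g^\star(\beta_0)>-\infty$, and set*

$$
D=g^\star(0)-g^\star(\beta_0)+L/\beta_0,\qquad \beta_k=\frac{L}{k\delta},\quad k=1,\dots,\lceil D/\delta\rceil .
$$

*If $k$ maximizes $g^\star(\beta_k)-k\delta$ over this range, then $d_{\beta_k}$ is $\delta$-optimal for $\operatorname{EVaR}_\alpha$.*

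The spacing is that of Hau et al. (2023) and Su et al. (2024). The latter start their grid where $g^\star(0)-g^\star(\beta_0)\le\delta$, which produces order $\delta^{-2}$ points when $g^\star$ has negative slope at zero. Here $\beta_0$ does not depend on $\delta$, so $O(\delta^{-1})$ points suffice.

## 4 Characterizing the Risk Measures

This section proves the converse. We begin with finite horizons, where the main argument takes place, and then treat the TRC and coherent risk measures. Appendix B gives the proofs.

### 4.1 Finite Horizon

We test a risk measure on small MDPs that we call *forks*. A fork is specified by laws $Y_0,Y_1\in\mathcal P$, a number $h$, weights $\epsilon_0,\epsilon_1\ge0$, and a finitely supported measure $\nu\ge0$ of mass $1-\epsilon_0-\epsilon_1$.

With probability $\epsilon_i$, for $i\in\{0,1\}$, the process earns $ih$ and moves to a decision state. With the remaining probability, it earns a reward according to $\nu$ and stops. In the decision state, action $j\in\{0,1\}$ earns a reward with law $Y_j$, and the process stops. We implement the random rewards with intermediate states. A fork is then a transient MDP that ends within four steps, and its only choice occurs at a fixed time.

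Choosing action $i$ after branch $i$ gives the return law

$$
P=\nu+\epsilon_0Y_0+\epsilon_1Y_1^{+h}.
$$

Let $\sigma=Y_0-Y_1$. A Markov policy that chooses action $0$ with probability $\theta$ gives the law $P+\theta\epsilon_1\sigma^{+h}-(1-\theta)\epsilon_0\sigma$. Hence, if $\Pi_{\rm MR}$ and $\Pi_{\rm HR}$ have the same optimal value in every fork, then

$$
\psi[P]\le\sup_{\theta\in[0,1]}\psi\bigl[P+\theta\epsilon_1\sigma^{+h}-(1-\theta)\epsilon_0\sigma\bigr]
\quad\text{whenever}\quad \epsilon_0Y_0+\epsilon_1Y_1^{+h}\le P . \tag{4}
$$

The last inequality is atom by atom. Our main technical result turns (4) into a comparison principle.

**Lemma 4.1.** *Let $\psi$ be a risk measure that satisfies (4). Let $P\in\mathcal P$ and $\mathcal Q\subseteq\mathcal P$. Suppose that for every $\beta\in[-\infty,\infty]$, some $Q\in\mathcal Q$ has $\operatorname{ERM}_\beta[Q]>\operatorname{ERM}_\beta[P]$. Then*

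$$
\psi[P]\le\sup\{\psi[Q]: Q\text{ is a finite mixture of members of }\mathcal Q\text{ with rational weights}\}.
$$

The proof restricts laws to an evenly spaced grid and considers an upper level set of $\psi$. A normal vector to this set acts as a local utility function, in the spirit of Machina (1982). By (4), shifting two gambles by one grid step cannot strictly reverse their ranking under this utility. That forces the utility to be exponential, a local counterpart of a theorem of Pfanzagl (1959) for expected utility. A distance argument from proximal analysis (Clarke and Ledyaev, 1994) then gives the global comparison. It requires no smoothness or convexity of the level set.

**Theorem 4.2.** *For any risk measure $\psi$, the following are equivalent.*

*(a) There is a lower semicontinuous $c\colon[-\infty,\infty]\to[0,\infty]$ such that*

$$
\psi[P]=\max_{\beta\in[-\infty,\infty]}\{\operatorname{ERM}_\beta[P]-c(\beta)\}\qquad\text{for all }P\in\mathcal P .
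$$

*(b) In every MDP and for every horizon $t$, a policy in $\Pi_{\rm MD}$ maximizes $\psi^{\pi,\mu}[\tilde G_t]$ over $\Pi_{\rm HR}$.*

*(c) Every fork has an optimal policy in $\Pi_{\rm SD}$.*

This theorem does not assume risk aversion. The compact parameter range $[-\infty,\infty]$ follows Mu et al. (2024), whose additivity axiom leads to averages of ERMs rather than maxima.

### 4.2 Infinite Horizon

We can now state the main theorem.

**Theorem 4.3.** *For a risk-averse risk measure $\psi$, the following are equivalent.*

*(a) $\psi$ is an entropic envelope.*

*(b) In every MDP that satisfies Assumption 2.1, a policy in $\Pi_{\rm SD}$ is optimal in (2).*

*(c) In every transient MDP, a policy in $\Pi_{\rm SD}$ is optimal in (2).*

Risk aversion removes the negative values of $\beta$ from Theorem 4.2. The infinite horizon imposes one further restriction: the term $\beta=\infty$ must be redundant. Example 5.1 shows why.

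### 4.3 Coherent Risk Measures

Theorems 4.2 and 4.3 concern deterministic policies. For coherent risk measures, randomization does not enlarge the class.

**Theorem 4.4.** *Let $\psi$ be coherent. Exactly one of the following holds.*

*(a) $\psi=\operatorname{EVaR}_\alpha$ for some $\alpha\in[0,1]$.*

*(b) In some fork, a history-dependent policy has a value strictly above the supremum over $\Pi_{\rm MR}$.*

**Corollary 4.5.** *A coherent risk measure has an optimal policy in $\Pi_{\rm SD}$ in every transient MDP if and only if it is $\operatorname{EVaR}_\alpha$ for some $\alpha\in(0,1]$.*

The corollary follows from Theorems 3.1 and 4.4, with $\alpha=0$ excluded by Example 5.1.

## 5 Examples

The first two examples show limits of Theorem 3.1. The third illustrates both sides of the characterization.

**Example 5.1 (the minimum).** The process starts in $s_1$ or $s_2$ with equal probability. From $s_1$, it moves to $s_3$ with reward $-2$. From $s_2$, it stays or moves to $s_3$ with equal probability and zero reward. In $s_3$, the agent may *quit*, moving to $e$ with zero reward. It may instead *invest*, earning $-1$ in one step and $3$ in the next, which ends in $e$. This MDP is transient, and all partial returns lie in $[-3,2]$.

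For large $t$, always quitting gives $\min\tilde G_t=-2$. Always investing gives $\min\tilde G_t=-1$, because a path from $s_2$ may have just invested. Investing exactly when the process started in $s_1$ gives $\tilde G_t=0$. Thus no policy in $\Pi_{\rm SD}$ is optimal for $\psi=\min$.

**Example 5.2 (oscillating rewards).** Take a deterministic two-cycle with rewards $1$ and $-1$. From the initial state, the agent chooses to enter it after one or two zero-reward steps, each time just before the reward $1$. Both choices give $\liminf_t\mathbb E\tilde G_t=0$, whereas a fair coin gives $1/2$. So Assumption 2.1 cannot be weakened to nonpositive average reward, even for $\psi=\mathbb E$.

**Example 5.3 (two variants of EVaR).** Consider the divergence penalty

$$
\psi[P]=\min_{Q\ll P}\{\mathbb E[Q]+\operatorname{KL}(Q\|P)^2\}.
$$

Write $k^2=\sup_{\lambda\ge0}(\lambda k-\lambda^2/4)$. The minimax theorem and the Gibbs variational formula show that $\psi$ is the envelope with $c(\beta)=1/(4\beta^2)$. It therefore has stationary optimal policies.

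In contrast, $\frac12\mathbb E+\frac12\operatorname{EVaR}_\alpha$ with $\alpha<1$ requires history. It is coherent, differs from $\mathbb E$, and exceeds $\min P$ for every nonconstant $P$. But $\operatorname{EVaR}_{\alpha'}[P]=\min P$ whenever the lowest atom of $P$ has mass at least $\alpha'$. So this measure is not an EVaR, and Theorem 4.4 applies.

## 6 Conclusion and Future Work

Entropic envelopes are exactly the risk-averse risk measures that have stationary deterministic optimal policies in all transient MDPs, and EVaR is their only coherent family. Their stationary optimality persists under Assumption 2.1.

We leave open the infinite-horizon characterization without risk aversion, and the classification of non-coherent measures for which randomized Markov policies suffice. Recurrent classes with positive average reward also lie outside our analysis.

## Appendix A. Proofs of Section 3

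### A.1 Bellman Operator

We use the following fact about finite MDPs (Puterman, 2005, Section 9.1). A policy in $\Pi_{\rm SD}$ attains the optimal long-run average reward $\gamma(s)$ at every state, and there is $w\in\mathbb R^{\mathcal S}$ with $\gamma(s)+w(s)\ge q_0(s,a,w)$ for all $s$ and $a$.

Assumption 2.1 gives $\gamma\le0$. Adding a constant to $w$ therefore gives $v^0\ge0$ with

$$
q_\beta(s,a,v^0)\le q_0(s,a,v^0)\le v^0(s)\qquad\text{for all } s,\ a,\text{ and }\beta\ge0. \tag{5}
$$

The vector $v^0$ is constant on each class. Indeed, if $s$ minimizes $v^0$ on an idle class, then (5) forces all successors of $s$ under idle actions to be minimizers. Strong connectivity extends this to the whole class.

It follows that $T_\beta v^0\le v^0$. The operator $T_\beta$ is monotone and is continuous along decreasing sequences. Hence $v_\beta^n$ decreases to a fixed point $v_\beta\in[-\infty,\infty)^{\mathcal S}$.

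Each $v^n_\beta$ is finite, constant on classes, nonnegative at idle states, and continuous in $\beta$. Thus each $f_n$ is continuous, and $f$ is upper semicontinuous and bounded above.

### A.2 Proof of Lemma 3.2

Fix $n$, and let $\tilde N_t$ count the active pairs used before time $t$. Define

$$
\tilde z_t=\tilde G_t+v_\beta^{\max\{n-\tilde N_t,\,0\}}(\tilde s_t).
$$

Condition on the history up to time $t$, including the action $\tilde a_t$. If the current pair is idle, then $\tilde z_{t+1}=\tilde z_t$. If it is active, the conditional ERM of $\tilde z_{t+1}$ is at most $\tilde z_t$. This follows from (3) when $\tilde N_t<n$ and from (5) otherwise. The tower property gives

$$
\operatorname{ERM}_\beta[\tilde z_t]\le\operatorname{ERM}_\beta[\tilde z_0]=f_n(\beta).
$$

Let $E_t$ be the event that $\tilde s_t$ is not idle and $\tilde N_t<n$. Outside $E_t$, we have $\tilde G_t\le\tilde z_t$. Each occurrence of $E_t$ increases the counter, so $\sum_t\mathbb P[E_t]\le n$ and $\mathbb P[E_t]\to0$. On $E_t$, we have $|\tilde G_t|\le n\|r\|_\infty$, so both $\tilde G_t$ and $\tilde z_t$ are bounded there uniformly in $t$.

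For $\beta>0$, it follows that

$$
\mathbb E\,e^{-\beta\tilde G_t}\ge\mathbb E\,e^{-\beta\tilde z_t}-o(1)\ge e^{-\beta f_n(\beta)}-o(1).
$$

For $\beta=0$, it follows that $\mathbb E\tilde G_t\le f_n(0)+o(1)$. In both cases, $\limsup_tg_t(\pi,\beta)\le f_n(\beta)$. Let $n\to\infty$. ∎

### A.3 Proof of Lemma 3.3

Write $v=v_\beta$. In each class, select a maximizer in (3), and define $d=d_\beta$ as follows.

- If the maximizer is the option $0$, use idle actions throughout the class.
- If it is an active pair $(s',a)$, use $a$ at $s'$. At every other state of the class, use an idle action that has positive probability of moving closer to $s'$ in the graph of the component.

Since $v=T_\beta v$ is constant on classes,

$$
v(s)=q_\beta(s,d(s),v)\qquad\text{for all }s. \tag{6}
$$

In particular, $F=\{s:v(s)>-\infty\}$ is closed under $d$. By Lemma 3.2, it suffices to prove $\liminf_tg_t(d,\beta)\ge f(\beta)$. We may assume $f(\beta)>-\infty$, so that $\mu$ is supported on $F$.

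Let $R\subseteq F$ be a recurrent class of $d$. By (6), $v(s)\le q_0(s,d(s),v)$ on $R$. Averaging under the stationary distribution shows that $R$ has nonnegative average reward. By Assumption 2.1, all its rewards vanish, so $\{(s,d(s)):s\in R\}$ is an idle component.

The class containing $R$ must have selected the option $0$. Otherwise, the closed set $R$ would contain the state $s'$ at which $d$ is active. Hence $v=0$ on $R$.

Let $\tilde\tau$ be the time at which the chain enters a recurrent class. It is almost surely finite. On $\{\tilde\tau\le t\}$, we have $\tilde G_t=\tilde G_{\tilde\tau}$ and $v(\tilde s_t)=0$. By (6) and the tower property,

$$
\operatorname{ERM}_\beta[\tilde G_t+v(\tilde s_t)]=f(\beta)\qquad\text{for all }t. \tag{7}
$$

For $\beta=0$, the claim follows because $\mathbb E\,v(\tilde s_t)\to0$.

For $\beta>0$, equation (7) gives $\mathbb E[e^{-\beta\tilde G_{\tilde\tau}};\tilde\tau\le t]\le e^{-\beta f(\beta)}$. By monotone convergence, $\mathbb E\,e^{-\beta\tilde G_{\tilde\tau}}\le e^{-\beta f(\beta)}<\infty$.

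From every state of $F$, the chain enters a recurrent class within $S=|\mathcal S|$ steps with probability at least some $\eta>0$. Therefore

$$
\mathbb E\bigl[e^{-\beta\tilde G_t};\tilde\tau>t\bigr]\le\eta^{-1}e^{\beta S\|r\|_\infty}\,\mathbb E\bigl[e^{-\beta\tilde G_{\tilde\tau}};\,t<\tilde\tau\le t+S\bigr]\longrightarrow0 .
$$

Adding the contributions of $\{\tilde\tau\le t\}$ and $\{\tilde\tau>t\}$ gives $\limsup_t\mathbb E\,e^{-\beta\tilde G_t}\le e^{-\beta f(\beta)}$, as required. ∎

### A.4 Proof of Theorem 3.1

Lemmas 3.2 and 3.3 give $g^\star=f$. Let $V=\sup_\beta\{f(\beta)-c(\beta)\}$. For every $\beta$, Lemma 3.3 implies

$$
\liminf_t\psi^{d_\beta,\mu}[\tilde G_t]\ge f(\beta)-c(\beta).
$$

Since $\Pi_{\rm SD}$ is finite, some $\pi^\star\in\Pi_{\rm SD}$ has $\liminf_t\psi^{\pi^\star,\mu}[\tilde G_t]\ge V$.

It remains to show that $M=\limsup_t\psi^{\pi,\mu}[\tilde G_t]$ is at most $V$ for every $\pi$. Choose times $t_k\to\infty$ along which the limit superior is attained, and choose $\beta_k$ with

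$$
\psi^{\pi,\mu}[\tilde G_{t_k}]\le g_{t_k}(\pi,\beta_k)-c(\beta_k)+1/k .
$$

After passing to a subsequence, $\beta_k\to b\in[0,\infty]$. If $\beta=0$ or $0<\beta<b$, then $\beta\le\beta_k$ eventually. For every such $\beta$, monotonicity of ERM in its parameter and Lemma 3.2 give

$$
\limsup_kg_{t_k}(\pi,\beta_k)\le f(\beta).
$$

If $b<\infty$, let $\beta\uparrow b$, or take $\beta=0$ when $b=0$. The semicontinuity of $f$ and $c$ gives $M\le f(b)-c(b)\le V$.

If $b=\infty$, then $c\ge0$ gives $M\le f(\beta)$ for every finite $\beta$. Hence $M-c(\beta)\le V$ for every $\beta$, and $\inf c=0$ gives $M\le V$. ∎

### A.5 Proof of Proposition 3.4

The function $g^\star$ is nonincreasing. If $L/\beta>D$, then

$$
g^\star(\beta)-L/\beta<g^\star(0)-D=g^\star(\beta_0)-L/\beta_0 .
$$

Since $L/\beta_0\le D$, the supremum in Theorem 3.1 can be restricted to $L/\beta\le D$. For such a $\beta$, let $j=\lceil L/(\beta\delta)\rceil$. Then $\beta_j\le\beta$, so

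$$
g^\star(\beta_j)-j\delta\ge g^\star(\beta)-L/\beta-\delta.
$$

Finally, Lemma 3.3 shows that $d_{\beta_k}$ has EVaR objective at least $g^\star(\beta_k)-k\delta$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.1

Steps 1–3 move the problem into the interior of a finite-dimensional simplex. Steps 4 and 5 solve it there.

**Step 1: Reduce to a lattice.** By compactness of $[-\infty,\infty]$, there are $Q_1,\dots,Q_k\in\mathcal Q$ and $h>0$ such that $\max_i\operatorname{ERM}_\beta[Q_i]>\operatorname{ERM}_\beta[P]+3h$ for all $\beta$. Round $P$ up and each $Q_i$ down to $h\mathbb Z$. By monotonicity, it suffices to prove the claim for the rounded laws, whose names we keep. They satisfy

$$
\max_i\operatorname{ERM}_\beta[Q_i]>\operatorname{ERM}_\beta[P]+h\qquad\text{for all }\beta\in[-\infty,\infty]. \tag{8}
$$

Fix $\xi<\psi[P]$. We must find a rational mixture of the $Q_i$ with value above $\xi$. If $\min P+h>\xi$, then (8) at $\beta=\infty$ gives an $i$ with $\psi[Q_i]\ge\min Q_i>\xi$. So assume

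$$
\min P+h\le\xi. \tag{9}
$$

Let $\hat P=(1-\eta)P^{+h}+\eta\,\delta_{\max P+h}$. As $\eta\downarrow0$, the value $\operatorname{ERM}_\beta[\hat P]$ decreases to $\operatorname{ERM}_\beta[P]+h$ for every $\beta\in[-\infty,\infty]$. By Dini's theorem and (8), we can fix $\eta\in(0,1)$ such that

$$
\max_i\operatorname{ERM}_\beta[Q_i]>\operatorname{ERM}_\beta[\hat P]\qquad\text{for all }\beta\in[-\infty,\infty]. \tag{10}
$$

**Step 2: Extend the support downward.** Let $\mathcal K$ be the set of laws $R\in\mathcal P$ on $h\mathbb Z$ that satisfy $\psi[R]>\xi$, $\min R\le\min P$, and

$$
\max R\le\max P+h,\qquad R[x,\infty)<\hat P[x,\infty)\ \text{ for all }x\in h\mathbb Z\cap(\min P+h,\ \max P+h]. \tag{11}
$$

Then $P\in\mathcal K$, and every $R\in\mathcal K$ satisfies $R\preceq\hat P$. We show that if $R\in\mathcal K$ has minimum $\ell$, then some member of $\mathcal K$ has minimum $\ell-h$.

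Take $0<\epsilon<R(\{\ell\})$ and write $R=\epsilon\delta_\ell+(1-\epsilon)W$, so that $\min W=\ell$. Use the fork with $\epsilon_0=\epsilon$, $\epsilon_1=1-\epsilon$, $Y_0=\delta_\ell$, and $Y_1^{+h}=W$. Its two constant actions give the laws

$$
A_0=\epsilon\delta_\ell+(1-\epsilon)\delta_{\ell+h},\qquad A_1=\epsilon Y_1+(1-\epsilon)W .
$$

The law $A_0$ satisfies (11), because it has no mass above $\min P+h$. So does $A_1$ for small $\epsilon$, because $\max A_1\le\max R$ and its tail probabilities are within $\epsilon$ of those of $R$.

By (4), some mixture $\theta A_0+(1-\theta)A_1$ has value above $\xi$. By (9), $\psi[A_0]\le\ell+h\le\xi$, so $\theta<1$. This mixture belongs to $\mathcal K$ and has minimum $\ell-h$.

By iteration, there is $R_0\in\mathcal K$ whose minimum is strictly below $\min P$ and every $\min Q_i$.

**Step 3: Move into the interior.** Let $\Gamma=\{x_0<\dots<x_N\}$ consist of the points of $h\mathbb Z$ from $x_0=\min R_0$ to $x_N=\max_i\max Q_i$. By (8) at $\beta=-\infty$, we have $\max R_0\le\max P+h<x_N$. Also, $N\ge2$. Let $\Delta\subset\mathbb R^\Gamma$ be the simplex of laws on $\Gamma$, with the Euclidean inner product.

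For $z\in(0,\infty)$, define $u^z\in\mathbb R^\Gamma$ by $u^z(x_0)=0$ and $u^z(x_N)=1$, with successive increments proportional to $1,z,\dots,z^{N-1}$. This family extends continuously to $z\in[0,\infty]$, with

$$
\langle u^0,R\rangle=1-R(\{x_0\}),\qquad\langle u^\infty,R\rangle=R(\{x_N\}).
$$

For finite $\beta$ and $z=e^{-\beta h}$, the number $\langle u^z,R\rangle$ is a strictly increasing function of $\operatorname{ERM}_\beta[R]$.

We claim that $\max_i\langle u^z,Q_i-R_0\rangle>0$ for all $z\in[0,\infty]$. For $z\in(0,\infty)$, this follows from (10) and $R_0\preceq\hat P$. At $z=0$, it holds because $R_0$ has an atom at $x_0$ and no $Q_i$ does. At $z=\infty$, it holds because some $Q_i$, say $Q_1$, has an atom at $x_N$ and $R_0$ does not.

Obtain $P^\circ$ from $R_0$ by spreading a small part of its atom at $x_0$ evenly over the other points of $\Gamma$. Then $P^\circ$ has full support and $\psi[P^\circ]\ge\psi[R_0]>\xi$.

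Obtain $Q'$ from $Q_1$ by spreading half of its atom at $x_N$ evenly over the other points, and put $Q_i^\circ=(1-\epsilon)Q_i+\epsilon Q'$. These laws also have full support. By compactness of $[0,\infty]$, sufficiently small perturbations satisfy

$$
\max_i\langle u^z,Q_i^\circ-P^\circ\rangle>0\qquad\text{for all }z\in[0,\infty]. \tag{12}
$$

Define the compact sets

$$
\mathcal C=\operatorname{conv}\{Q_1^\circ,\dots,Q_k^\circ\},\qquad \mathcal U=\operatorname{cl}\{R\in\Delta:\psi[R]>\xi\}.
$$

It suffices to show that they intersect. Indeed, the tail probabilities of $Q'$ at $x_1,\dots,x_N$ are strictly below those of $Q_1$. So these tails of any $Z\in\mathcal C$ are strictly below those of a mixture $Q$ of the $Q_i$, and strictness allows the weights of $Q$ to be rational. Every $R\in\Delta$ near $Z$ then satisfies $R\preceq Q$. If $Z\in\mathcal U$, this gives $\psi[Q]>\xi$.

**Step 4: Normals are exponential.** Let $Z\in\Delta\setminus\mathcal U$, and let $R$ be a point of $\mathcal U$ nearest to $Z$. Suppose that $R$ has full support. We show that $u=R-Z$ is a positive multiple of some $u^z$ plus a constant vector.

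The choice of $R$ gives

$$
2\langle u,R'-R\rangle\ge-\|R'-R\|^2\qquad\text{for all }R'\in\mathcal U. \tag{13}
$$

Choose $R_n\to R$ in $\Delta$ with $\psi[R_n]>\xi$. Monotonicity, applied to $R_n$, shows that $R+\epsilon(\delta_{x_{j+1}}-\delta_{x_j})\in\mathcal U$ for small $\epsilon>0$. By (13), the increments $D_j=u(x_{j+1})-u(x_j)$ are nonnegative. They are not all zero, because $u\neq0$ and its coordinates sum to zero.

Let $\sigma=Y_0-Y_1$, where $Y_0$ and $Y_1$ are laws on $\{x_0,\dots,x_{N-1}\}$. Take $\epsilon>0$ such that $2\epsilon$ is smaller than every coordinate of $R$. For large $n$, (4) applies to $R_n$ with $\epsilon_0=\epsilon_1=\epsilon$, and all resulting laws lie in $\Delta$. Passing to a subsequence gives $\theta\in[0,1]$ with

$$
R+\epsilon\bigl(\theta\sigma^{+h}-(1-\theta)\sigma\bigr)\in\mathcal U .
$$

Substituting into (13) and letting $\epsilon\downarrow0$ shows that

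$$
\langle u,\sigma\rangle>0>\langle u,\sigma^{+h}\rangle\quad\text{is impossible.} \tag{14}
$$

By scaling, (14) holds for every signed measure $\sigma=\sum_{j=0}^{N-2}y_j(\delta_{x_{j+1}}-\delta_{x_j})$ with $y\in\mathbb R^{N-1}$. Put $D^-=(D_0,\dots,D_{N-2})$ and $D^+=(D_1,\dots,D_{N-1})$. The two inner products in (14) are then $\langle y,D^-\rangle$ and $\langle y,D^+\rangle$.

If $D^+=0$, the claim holds with $z=0$. If $D^-=0$, it holds with $z=\infty$. Otherwise, take

$$
y=\frac{D^-}{\|D^-\|}-\frac{D^+}{\|D^+\|}.
$$

By the equality case of the Cauchy–Schwarz inequality, this contradicts (14) unless $D^+=zD^-$ for some $z>0$. Then $D_j=z^jD_0$, which proves the claim.

**Step 5: The sets intersect.** For $\lambda\in[0,1]$, let

$$
\mathcal C_\lambda=(1-\lambda)P^\circ+\lambda\,\mathcal C,\qquad\varphi(\lambda)=\operatorname{dist}(\mathcal C_\lambda,\mathcal U).
$$

The function $\varphi$ is continuous, and $\varphi(0)=0$. Suppose that $\varphi(1)>0$. Choose $\zeta>0$ smaller than $\varphi(1)$ and than every coordinate of $P^\circ,Q_1^\circ,\dots,Q_k^\circ$. Let $\lambda$ be the largest parameter with $\varphi(\lambda)\le\zeta$. Then $\lambda<1$ and $\varphi(\lambda)=\zeta$.

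Take $Z\in\mathcal C_\lambda$ and $R\in\mathcal U$ with $\|R-Z\|=\zeta$. Every coordinate of $Z$ exceeds $\zeta$, so $R$ has full support. Step 4 and (12) give an index $i$ with $\langle R-Z,Q_i^\circ-P^\circ\rangle>0$.

For small $\epsilon>0$, the point $Z+\epsilon(Q_i^\circ-P^\circ)$ is therefore strictly closer to $R$ than $Z$ is. It belongs to $\mathcal C_{\lambda+\epsilon}$, because $\mathcal C$ is convex. Thus $\varphi(\lambda+\epsilon)<\zeta$, contrary to the choice of $\lambda$. Hence $\varphi(1)=0$, and $\mathcal C$ meets $\mathcal U$. ∎

### B.2 Proof of Theorem 4.2

**(a) ⇒ (b).** For each $\beta\in[-\infty,\infty]$, ERM is monotone and has the tower property. Its value at a mixture is at most its largest value at a component. Backward induction therefore gives an ERM-optimal policy in $\Pi_{\rm MD}$. Exchanging the suprema over $\pi$ and $\beta$ shows that $\psi$ has the same supremum over $\Pi_{\rm HR}$ and $\Pi_{\rm MD}$. The latter set is finite for a fixed horizon.

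**(b) ⇒ (c).** A fork ends within four steps and has only one decision.

**(c) ⇒ (a).** Condition (c) gives (4) with $\theta$ restricted to $\{0,1\}$. Taking $h=0$ and $\epsilon_0+\epsilon_1=1$ yields

$$
\psi[\epsilon_0Y_0+\epsilon_1Y_1]\le\max\{\psi[Y_0],\psi[Y_1]\}. \tag{15}
$$

By induction, (15) extends to all finite mixtures. Define

$$
c(\beta)=\sup_{Q\in\mathcal P}\{\operatorname{ERM}_\beta[Q]-\psi[Q]\}. \tag{16}
$$

This function is nonnegative and lower semicontinuous, so the maximum in (a) is attained. By (16), that maximum is at most $\psi[P]$.

Suppose that it is smaller, and choose $\xi$ strictly between the two values. For every $\beta$, there is then a law $Q$ with

$$
\operatorname{ERM}_\beta[Q]-\psi[Q]>\operatorname{ERM}_\beta[P]-\xi .
$$

Translate $Q$ so that $\psi[Q]=\xi$. Then $\operatorname{ERM}_\beta[Q]>\operatorname{ERM}_\beta[P]$. Lemma 4.1 with $\mathcal Q=\{Q:\psi[Q]=\xi\}$, together with (15), gives $\psi[P]\le\xi$. This is a contradiction. ∎

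### B.3 Proof of Theorem 4.3

Theorem 3.1 gives (a) ⇒ (b). Transient MDPs satisfy Assumption 2.1, so (b) ⇒ (c).

Assume (c). Forks are transient, so Theorem 4.2 represents $\psi$ with the penalty (16). For $\beta<0$, risk aversion gives

$$
c(\beta)\ge\sup_Q\{\operatorname{ERM}_\beta[Q]-\mathbb E[Q]\}=\infty,
$$

as is seen by taking $Q$ uniform on $\{-n,n\}$ with $n\to\infty$. Also, $c(\infty)=0$ because $\psi\ge\min$. Thus

$$
\psi[P]=\max\Bigl\{\min P,\ \sup_{0\le\beta<\infty}\{\operatorname{ERM}_\beta[P]-c(\beta)\}\Bigr\}. \tag{17}
$$

Let $\kappa=\inf_{0\le\beta<\infty}c(\beta)$. If $\kappa>0$, then $\psi[P]=\min P$ whenever $\max P-\min P\le\kappa$. Multiply the rewards in Example 5.1 by a positive constant at most $\kappa/5$. Then $\psi$ agrees with the minimum on every partial return, and the example contradicts (c).

Hence $\kappa=0$. Since $\operatorname{ERM}_\beta\ge\min$, the first term in (17) is redundant, and $\psi$ is an entropic envelope. ∎

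### B.4 Proof of Theorem 4.4

Every $\operatorname{EVaR}_\alpha$ has the form in Theorem 4.2(a), so the two alternatives exclude each other. Suppose that (b) fails. Then (4) holds, and we must prove (a).

**Step 1: Averaging.** Let $\tilde\lambda$ take finitely many values with rational probabilities, independently of $\tilde y$. Represent it as $\lambda(\tilde\jmath)$, with $\tilde\jmath$ uniform on $\mathbb Z/n\mathbb Z$ and independent of $\tilde y$. The $n$ variables $\lambda(\tilde\jmath+i)\tilde y$ have the same law, and their average is $\mathbb E[\tilde\lambda]\tilde y$. Coherence gives

$$
\psi[\tilde\lambda\tilde y]\le\psi\bigl[\mathbb E[\tilde\lambda]\,\tilde y\bigr]. \tag{18}
$$

Taking $\tilde y=1$ shows that $\psi\le\mathbb E$ for laws with rational probabilities. Every law in $\mathcal P$ is dominated in $\preceq$ by such laws with arbitrarily close means. Hence $\psi\le\mathbb E$ on all of $\mathcal P$.

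**Step 2: Comparison of Chernoff bounds.** Define

$$
m(\tilde x)=\inf_{\beta>0}\mathbb E\,e^{-\beta\tilde x}\in[0,1].
$$

We claim that

$$
\psi[\tilde x]>0\ \text{ and }\ m(\tilde y)<m(\tilde x)\quad\Longrightarrow\quad\psi[\tilde y]>0. \tag{19}
$$

Since $m(\tilde x)>0$, we have $\min\tilde x\le0$. Subtracting a small constant from $\tilde x$ preserves both hypotheses, so assume $\min\tilde x<0$. Since $m(\tilde y)<1$, Jensen's inequality gives $\mathbb E\tilde y>0$.

For every $\beta\in[-\infty,\infty]$, some $\lambda>0$ satisfies $\operatorname{ERM}_\beta[\lambda\tilde y]>\operatorname{ERM}_\beta[\tilde x]$:

- If $\beta\le0$, choose $\lambda$ with $\lambda\,\mathbb E\tilde y>\max\tilde x$.
- If $0<\beta<\infty$, choose $\beta'>0$ with $\mathbb E\,e^{-\beta'\tilde y}<m(\tilde x)$, and set $\lambda=\beta'/\beta$.
- If $\beta=\infty$, choose $\lambda$ small enough that $\lambda\min\tilde y>\min\tilde x$.

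Apply Lemma 4.1 to the laws of the variables $\lambda\tilde y$. It yields a positive $\tilde\lambda$, independent of $\tilde y$ and with finitely many values and rational probabilities, such that $\psi[\tilde\lambda\tilde y]>0$. By (18) and positive homogeneity, $\psi[\tilde y]>0$. This proves (19).

**Step 3: Identification of the risk level.** Let $\alpha=\sup\{m(\tilde x):\psi[\tilde x]>0\}\in[0,1]$. By (19) and the definition of $\alpha$,

$$
m(\tilde y)<\alpha\quad\Longrightarrow\quad\psi[\tilde y]>0\quad\Longrightarrow\quad m(\tilde y)\le\alpha. \tag{20}
$$

Suppose that $\alpha=0$. Since $m(\tilde y)\ge\mathbb P[\tilde y\le0]$, the inequality $\psi[\tilde y]>0$ implies $\min\tilde y>0$. Translation gives $\psi\le\min$, so $\psi=\operatorname{EVaR}_0$.

Suppose that $\alpha>0$. By definition, $\operatorname{EVaR}_\alpha[\tilde y]>0$ exactly when $m(\tilde y)<\alpha$. The first implication in (20) and translation give $\psi\ge\operatorname{EVaR}_\alpha$. If $\alpha=1$, Step 1 gives the reverse inequality.

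Finally, let $\alpha\in(0,1)$ and $\psi[\tilde y]>0$. By (20), there are $\beta_k>0$ with $\mathbb E\,e^{-\beta_k\tilde y}\to m(\tilde y)\le\alpha$. They stay bounded away from zero, because $\alpha<1$. Therefore

$$
\operatorname{EVaR}_\alpha[\tilde y]\ge\liminf_k\Bigl(-\beta_k^{-1}\log\bigl(\alpha^{-1}\mathbb E\,e^{-\beta_k\tilde y}\bigr)\Bigr)\ge0 .
$$

Translation gives $\psi\le\operatorname{EVaR}_\alpha$, and hence $\psi=\operatorname{EVaR}_\alpha$. ∎
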